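# A Halpern algorithm with a single anchor for the split equality convex minimization problem in Banach spaces: how the weights select the limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual Halpern-type methods for split equality problems anchor both variables, and their limit does not depend on the anchoring weights. We ask what happens when only one variable is anchored. We consider a solvable split equality convex minimization problem in $p$-uniformly convex and uniformly smooth Banach spaces, with backtracked steps $\gamma_n$ and weights $\gamma_n(1+\gamma_1+\dots+\gamma_n)^{-\theta}$, $0<\theta<1$. We prove that the anchored variable converges strongly, for every anchor, to the Bregman projection of the anchor onto a closed convex set $Z$ if and only if a rescaled $K$-functional of the problem Mosco converges to the indicator function of $Z$. The set $Z$ may contain non-solutions and may depend on $\theta$. In a separable space, every decreasing left-continuous family of closed convex sets with a common point arises in this way from a single problem. For linear problems we relate the limit to real interpolation spaces. In a Sobolev space example, the limit obeys a Dirichlet condition if $\theta>1/p$ and ignores it if $\theta<1/p$.

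**Keywords** Split equality problem · Halpern algorithm · Bregman projection · $K$-functional · Mosco convergence · Hierarchical minimization

**Mathematics Subject Classification** 47J25 · 46B70 · 49J45 · 65J15 · 90C25

## 1 Introduction

Let $E_1,E_2,E_3$ be $p$-uniformly convex and uniformly smooth real Banach spaces. Let $A\colon E_1\to E_3$ and $B\colon E_2\to E_3$ be bounded linear operators, and let $f$ and $g$ be proper, convex, lower semicontinuous functions on $E_1$ and $E_2$. The split equality convex minimization problem is to

$$\text{find}\quad x\in\operatorname{Argmin}f,\quad y\in\operatorname{Argmin}g\quad\text{with}\quad Ax=By.\tag{1.1}$$

We write $\Omega$ for its solution set, always assumed nonempty, and put $\Omega_1=\{x:(x,y)\in\Omega\text{ for some }y\}$. For indicator functions and $B=I$, this is the split feasibility problem of Censor and Elfving (1994).

Moudafi and Al-Shemas (2013) gave a weakly convergent simultaneous method for split equality problems in Hilbert spaces, and Zhao (2015) removed the operator norms from its step size. Taiwo et al. (2019) passed to Banach spaces and added an anchoring step in the manner of Halpern (1967). Their method allows additional fixed point constraints. Without these, and with $r_n=Ax_n-By_n$ and $J$ the duality mapping, it reads

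$$\begin{cases}u_n=\operatorname{prox}_{\gamma_nf}J^{-1}(Jx_n-\gamma_nA^*Jr_n),& Jx_{n+1}=\alpha_nJu+(1-\alpha_n)Ju_n,\\ v_n=\operatorname{prox}_{\gamma_ng}J^{-1}(Jy_n+\gamma_nB^*Jr_n),& Jy_{n+1}=\alpha_nJv+(1-\alpha_n)Jv_n.\end{cases}\tag{1.2}$$

When $r_n\ne0$, the step is chosen with

$$\gamma_n^{q-1}\in\left(0,\frac{q\|r_n\|^p}{C_q\|A^*Jr_n\|^q+D_q\|B^*Jr_n\|^q}\right),\tag{1.3}$$

where $1/p+1/q=1$ and $C_q,D_q$ are smoothness constants. Their strong convergence theorem asks of the weights only that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The limit, the Bregman projection of the pair $(u,v)$ onto $\Omega$, is the same for all such weights.

Taiwo et al. (2019) write this limit as $(\Pi_\Omega u,\Pi_\Omega v)$. The notation invites one to ask whether each anchor can control its own variable, which matters when $y$ is auxiliary and has no natural anchor.

**Question.** If the anchor $v$ is deleted from (1.2), does $x_n$ converge to the projection of $u$ onto $\overline{\Omega_1}$? If not, what does it converge to?

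With one anchor, (1.2) becomes a diagonal method for a hierarchical problem: minimize over $\Omega$ a function of $x$ alone. For general hierarchical problems in finite dimensions, Cabot (2005) and Solodov (2007) proved that such methods approach the solution set when it is bounded. In Hilbert spaces, Attouch and Czarnecki (2010) proved weak convergence of the continuous dynamics under an integrability condition that links the weights to the growth of the inner function. Peypouquet (2012) and Boţ et al. (2025) treated discrete algorithms under conditions of this type. In all these results the hypotheses force the method to solve the hierarchical problem.

Less is known without such hypotheses. Giang-Tran et al. (2025) showed that, when strong duality fails, asymptotically feasible sequences can stay below the optimal value. The closest precedent that we know for the effect found here is due to Tsuchiya et al. (2023). They showed that the limiting value of a perturbed singular semidefinite program lies in the duality gap, at a position that depends on the ratio of two perturbation parameters.

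In this paper we answer the question for backtracked steps and weights $\alpha_n=\gamma_n(1+\gamma_1+\dots+\gamma_n)^{-\theta}$, $0<\theta<1$. These weights decay like $n^{-\theta+o(1)}$. We assume no compactness, coercivity or growth condition. With $\min f=\min g=0$, the answer is governed by

$$K(t,x)=\inf_{y\in E_2}\Big\{f(x)+g(y)+\frac1p\|Ax-By\|^p+\frac1t\|y\|^p\Big\}.\tag{1.4}$$

1. We have $x_n\to\Pi_Zu$ for every $u$ if and only if $t^\theta K(t,\cdot)$ Mosco converges to the indicator function of $Z$ (Theorem 3.5). In particular, one anchor suffices when $g+\|B\cdot\|$ is coercive (Corollary 3.6).
2. If $E_1$ is separable, $Z$ can run through any decreasing left-continuous family of closed convex sets with a common point as $\theta$ varies (Theorem 3.7). For instance, there is one problem with $E_1=\mathbb R$, and one anchor, for which $x_n\to\theta$ for every $\theta\in(0,1)$.
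3. If $f=g=0$, then $x_n\to u$ whenever $Au$ lies in the continuous interpolation space of order $\theta$ between $E_3$ and the range of $B$ (Theorem 4.1). If this range is not closed, no prescribed sequence of Halpern weights makes one anchor sufficient for all $A$ (Theorem 4.2).

Smoothness conditions of interpolation type are known to characterize rates in regularization theory (Neubauer 1997). Here they determine the limit itself. We do not treat fixed point constraints or the convergence of $y_n$, and our convergence theorems do not cover $\theta=1$.

## 2 Preliminaries

Throughout, $p\ge2$ and $1/p+1/q=1$. Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $i_Q$ is the indicator function of $Q$. Closed subspaces of $L_p$-spaces are $p$-uniformly convex and uniformly smooth.

In each space, $J$ denotes the derivative of $\frac1p\|\cdot\|^p$. It is a norm-continuous bijection onto the dual, and $\|Jx\|^q=\|x\|^p$. The Bregman distance

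$$\Delta(x,x')=\tfrac1p\|x\|^p-\langle x,Jx'\rangle+\tfrac1q\|x'\|^p$$

satisfies the three-point identity

$$\Delta(x,x'')-\Delta(x,x')-\Delta(x',x'')=\langle x-x',Jx'-Jx''\rangle.\tag{2.1}$$

**Lemma 2.1** (Xu 1991; see also Schöpfer et al. 2008) *In a smooth $p$-uniformly convex space there is $\tau>0$ such that $\Delta(x,x')\ge\tau\|x-x'\|^p$ for all $x,x'$.*

Young's inequality and Lemma 2.1 give

$$\Delta(x,x')\le\|x\|^p+2\|x'\|^p,\qquad \Delta(x,x')\le\langle x-x',Jx-Jx'\rangle\le\tau^{1-q}\|Jx-Jx'\|^q.\tag{2.2}$$

For a nonempty closed convex set $Z$, the Bregman projection $\Pi_Zu$ minimizes $\Delta(\cdot,u)$ over $Z$. It is the unique $c\in Z$ such that

$$\langle x-c,Ju-Jc\rangle\le0\quad\text{for all }x\in Z.\tag{2.3}$$

The point $\operatorname{prox}_{\gamma f}x$ minimizes $\gamma f+\Delta(\cdot,x)$. It is the unique $x'$ with $Jx-Jx'\in\gamma\partial f(x')$.

We give $E_1\times E_2$ the norm $(\|x\|^p+\|y\|^p)^{1/p}$. Then $J$ acts componentwise and $\Delta$ is the sum of the two Bregman distances. We normalize $\min f=\min g=0$ and set, for $z=(x,y)$,

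$$Lz=Ax-By,\qquad h(z)=\tfrac1p\|Lz\|^p,\qquad F(z)=f(x)+g(y),\qquad\Phi=F+h.$$

Thus $\Phi\ge0$ is weakly lower semicontinuous, $\Omega=\Phi^{-1}(0)$, and $K(t,x)=\inf_y\{\Phi(x,y)+\|y\|^p/t\}$.

**Definition 2.2** Let $0<\theta<1$.

1. $Z_\theta^-$ is the set of $x\in E_1$ for which there are points $x^t\to x$ with $t^\theta K(t,x^t)\to0$ as $t\to\infty$.
2. $Z_\theta^+$ is the set of $x\in E_1$ for which there are $s_j\to\infty$ and $x^j\rightharpoonup x$ with $\sup_js_j^\theta K(s_j,x^j)<\infty$.

The equality $Z_\theta^-=Z_\theta^+=Z$ says exactly that $t^\theta K(t,\cdot)\to i_Z$ in the sense of Mosco (1969).

**Lemma 2.3** *$K(t,x)$ is nonincreasing in $t$, and $tK(t,x)$ is nondecreasing. The set $Z_\theta^-$ is closed, and $\Omega_1\subset Z_\theta^-\subset Z_\theta^+$.*

*Proof* The monotonicity and the last inclusion follow from the definitions. If $(x,y)\in\Omega$, then $K(t,x)\le\|y\|^p/t$, so $x\in Z_\theta^-$. Finally, $Z_\theta^-$ is the set where the $1$-Lipschitz functions $x\mapsto\inf_{x'}\{\|x-x'\|+t^\theta K(t,x')\}$ tend to zero, so it is closed. □

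For a given operator $B$ and $\varphi\in E_3$, put

$$k(t,\varphi)=\inf_y\Big\{\tfrac1p\|\varphi-By\|^p+\tfrac1t\|y\|^p\Big\}.$$

**Lemma 2.4** *Let $B$ be multiplication by $\omega^{1/p}$ on $L_p(\nu)$, where $0<\omega\le1$. Then the infimum is attained and*

$$k(t,\varphi)=\int|\varphi|^p\,\chi(t\omega)\,d\nu,\qquad\text{where}\quad\frac{\min\{1,1/s\}}{p2^p}\le\chi(s)\le\min\{1,1/s\}.$$

*Proof* Minimizing pointwise gives the formula with $\chi(s)=\min_\zeta\{|1-\zeta|^p/p+|\zeta|^p/s\}$. The pointwise minimizer lies in $L_p(\nu)$ because its cost is finite. For the upper bound take $\zeta=0$ or $\zeta=1$. For the lower bound use $\max\{|\zeta|,|1-\zeta|\}\ge1/2$. □

## 3 Main results

Fix an anchor $u\in E_1$ and any starting point $(x_1,y_1)$. With $\gamma_n\in(0,1]$ and $\alpha_n\in(0,1)$, we study the iteration

$$\begin{cases}u_n=\operatorname{prox}_{\gamma_nf}J^{-1}\big(Jx_n-\gamma_nA^*J(Ax_n-By_n)\big),\\ x_{n+1}=J^{-1}\big(\alpha_nJu+(1-\alpha_n)Ju_n\big),\\ v_n=\operatorname{prox}_{\gamma_ng}J^{-1}\big(Jy_n+\gamma_nB^*J(Ax_n-By_n)\big),\\ y_{n+1}=v_n.\end{cases}\tag{3.1}$$

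Write $z_n=(x_n,y_n)$, $w_n=(u_n,v_n)$ and

$$t_n=1+\sum_{k=1}^n\gamma_k,\qquad S_n=\sum_{k=1}^n\alpha_k,\qquad\eta_n=\frac1{\log^2(n+2)}.$$

For $0<\theta<1$, a run of (3.1) is called *$\theta$-admissible* if

- (C1) $\gamma_n\Delta(Lw_n,Lz_n)\le\Delta(w_n,z_n)+\eta_n\gamma_nh(w_n)$ for all $n$;
- (C2) $\log\gamma_n/\log n\to0$;
- (C3) $\alpha_n=\gamma_nt_n^{-\theta}$ for all $n$.

Conditions (C2) and (C3) imply, for large $n$,

$$t_n=n^{1+o(1)},\qquad\alpha_n=n^{-\theta+o(1)},\qquad\frac{t_n^{1-\theta}}2\le S_n\le\frac{t_n^{1-\theta}}{1-\theta}.\tag{3.2}$$

Admissible runs can be generated without knowing the operator norms.

**Lemma 3.1** *At each iteration, take a trial step in a fixed interval $[\gamma_0,1]$, $\gamma_0>0$, and halve it until (C1) holds. This procedure terminates, and (C2) holds. If the spaces are Hilbert spaces and $p=2$, then $\inf\gamma_n>0$.*

*Proof* Let $d=\|w-z\|$ and $0<\eta\le1$. By (2.2) and Young's inequality,

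$$\Delta(Lw,Lz)\le\|L\|d\Big(\|Lw\|^{p-1}+(\|Lw\|+\|L\|d)^{p-1}\Big)\le\eta h(w)+C\eta^{1-p}d^p,$$

where $C>0$ depends only on $p$ and $\|L\|$. By Lemma 2.1, (C1) holds whenever $\gamma_n\le\tau\eta_n^{p-1}/C$. Hence $\gamma_n\ge\min\{\gamma_0,\tau\eta_n^{p-1}/(2C)\}$, which gives (C2). In the Hilbert case, (C1) holds whenever $\gamma_n\|L\|^2\le1$. □

The right endpoint of (1.3) is bounded away from zero. So the step given by the midpoint of (1.3), capped at $1$, is a permissible trial step. If $r_n=0$, one may start from $1$.

We now put

$$H(x)=\Delta(x,u),\qquad G_n(x,y)=1+H(x)+\frac{\gamma_n}{\alpha_n}\Phi(x,y),\qquad\Gamma_n=G_n(w_n).$$

The next lemma starts from the standard Bregman proximal gradient estimate (Chen and Teboulle 1993; Bauschke et al. 2017). We need it for comparison points that are not solutions.

**Lemma 3.2** *Assume (C1), $\alpha_n\to0$ and $S_n\to\infty$. There is a constant $M$ such that, with $\delta_n=\eta_n+M\alpha_n^{q-1}$, for every $z=(x,y)$,*

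$$\Delta(z,z_{n+1})\le\Delta(z,z_n)+\alpha_n\big[G_n(z)-(1-\delta_n)\Gamma_n-\Delta(x,u_n)\big],\tag{3.3}$$

$$\Delta(w_n,z_{n+1})=\Delta(u_n,x_{n+1})\le M\alpha_n^q\Gamma_n.\tag{3.4}$$

*Moreover $\sum_{k\le n}\alpha_k\Gamma_k=O(S_n)$, and there are numbers $R_n=o(S_n)$, independent of $z$, such that*

$$\Delta(z,z_{n+1})+\sum_{k\le n}\alpha_k\big[\Gamma_k+\Delta(x,u_k)\big]\le\Delta(z,z_1)+S_n(1+H(x))+t_n\Phi(z)+R_n.\tag{3.5}$$

*Consequently, uniformly for $x$ in bounded sets,*

$$\frac1{S_n}\sum_{k\le n}\alpha_k\big[\Gamma_k+\Delta(x,u_k)\big]\le1+H(x)+\frac{t_n}{S_n}K(t_n,x)+o(1).\tag{3.6}$$

*Proof* We may assume $\Phi(z)<\infty$. The proximal steps give $Jz_n-\gamma_n\nabla h(z_n)-Jw_n\in\gamma_n\partial F(w_n)$. By (2.1),

$$\Delta(z,w_n)+\Delta(w_n,z_n)-\Delta(z,z_n)\le\gamma_n\big[F(z)-F(w_n)+\langle z-w_n,\nabla h(z_n)\rangle\big].$$

Also,

$$\langle z-w_n,\nabla h(z_n)\rangle=h(z)-h(w_n)-\Delta(Lz,Lz_n)+\Delta(Lw_n,Lz_n).$$

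Using (C1) and $h\le\Phi$, we obtain

$$\Delta(z,w_n)\le\Delta(z,z_n)+\gamma_n\big[\Phi(z)-(1-\eta_n)\Phi(w_n)\big].\tag{3.7}$$

Since $Ju_n-Jx_{n+1}=\alpha_n(Ju_n-Ju)$, two applications of (2.1) give

$$\Delta(x,x_{n+1})=\Delta(x,u_n)+\alpha_n\big[H(x)-H(u_n)-\Delta(x,u_n)\big]+\Delta(u_n,x_{n+1}).\tag{3.8}$$

By (2.2), $\Delta(u_n,x_{n+1})\le\tau^{1-q}\alpha_n^q\|Ju_n-Ju\|^q$. By Lemma 2.1, $\|Ju_n\|^q=\|u_n\|^p\le2^p(\|u\|^p+H(u_n)/\tau)$. This proves (3.4). Combining (3.4), (3.7) and (3.8), and using $\gamma_n\Phi(w_n)\le\alpha_n\Gamma_n$, we get (3.3).

Summing (3.3) gives (3.5) with $R_n=\sum_{k\le n}\delta_k\alpha_k\Gamma_k$. Take $z\in\Omega$ in (3.5). Since $\delta_k\to0$ and $S_n\to\infty$, we get first $\sum_{k\le n}\alpha_k\Gamma_k=O(S_n)$ and then $R_n=o(S_n)$.

Finally, insert $\Delta(z,z_1)\le\|x\|^p+\|y\|^p+2\|z_1\|^p$ in (3.5) and take the infimum over $y$. This gives (3.6). □

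Inequality (3.6) controls only averages. To reach the individual iterates we use earlier iterates as comparison points, an idea taken from the last-iterate analysis of Shamir and Zhang (2013).

**Lemma 3.3** *For a $\theta$-admissible run, any $\Gamma_*\ge0$ and any fixed $\varepsilon\in(0,1/4)$,*

$$(1-2\varepsilon-o(1))\,\Gamma_n\le\Gamma_*+\frac1{(1-\theta)\varepsilon S_n}\sum_{k\le n}\alpha_k|\Gamma_k-\Gamma_*|.$$

*Proof* Let $n$ be large, and let $m$ be the first index with $t_m\ge(1-\varepsilon)t_n$. Then

$$\varepsilon t_n\le\sum_{k=m}^n\gamma_k\le\varepsilon t_n+1.\tag{3.9}$$

For $m\le k\le n$ put

$$W_k=\sum_{j=k}^n\alpha_j,\qquad\bar\Gamma_k=\frac1{W_k}\sum_{j=k}^n\alpha_j\Gamma_j,\qquad\sigma_n=\sup_{j\ge m}\Big(\delta_j+M\frac{\alpha_j^q}{\alpha_{j+1}}\Big).$$

Since $m\ge t_n/2-1=n^{1+o(1)}$, (3.2) and the choice of $\eta_j$ give $\sigma_n\log n\to0$.

Let $m\le k<n$. Sum (3.3) with $z=w_k$ over the indices $j=k+1,\dots,n$. For these indices, (C3) gives $G_j(w_k)\le(t_j/t_k)^\theta\Gamma_k\le(t_n/t_k)\Gamma_k$. By (3.4), $\Delta(w_k,z_{k+1})\le\sigma_nW_{k+1}\Gamma_k$. Dividing the sum by $W_{k+1}$, we find

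$$(1-\sigma_n)\bar\Gamma_{k+1}\le\Big(\frac{t_n}{t_k}+\sigma_n\Big)\Gamma_k.$$

Hence $\Gamma_k\ge(1-\rho_k)\bar\Gamma_{k+1}$, where $\rho_k=2\sigma_n+(t_n-t_k)/t_n<1$. It follows that

$$\bar\Gamma_k=\frac{W_{k+1}\bar\Gamma_{k+1}+\alpha_k\Gamma_k}{W_k}\ge\Big(1-\frac{\rho_k\alpha_k}{W_k}\Big)\bar\Gamma_{k+1}.$$

As $\bar\Gamma_n=\Gamma_n$, iterating yields

$$\bar\Gamma_m\ge\Big(1-\sum_{k=m}^{n-1}\frac{\rho_k\alpha_k}{W_k}\Big)\Gamma_n.\tag{3.10}$$

We estimate the sum in two parts. First,

$$\sum_{k=m}^{n-1}\frac{\alpha_k}{W_k}\le\sum_{k=m}^{n-1}\log\frac{W_k}{W_{k+1}}=\log\frac{W_m}{\alpha_n}=O(\log n).$$

Second, $W_k\ge t_n^{-\theta}(t_n-t_k)$ and $\alpha_k\le2\gamma_kt_n^{-\theta}$, so (3.9) gives

$$\sum_{k=m}^{n-1}\frac{t_n-t_k}{t_n}\,\frac{\alpha_k}{W_k}\le\frac2{t_n}\sum_{k=m}^{n}\gamma_k\le2\varepsilon+o(1).$$

Thus (3.10) becomes $\bar\Gamma_m\ge(1-2\varepsilon-o(1))\Gamma_n$. On the other hand,

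$$\bar\Gamma_m\le\Gamma_*+\frac1{W_m}\sum_{k\le n}\alpha_k|\Gamma_k-\Gamma_*|,$$

and $W_m\ge\varepsilon t_n^{1-\theta}\ge(1-\theta)\varepsilon S_n$ by (3.9) and (3.2). □

We first show that the anchored variable is bounded.

**Theorem 3.4** *For every $\theta$-admissible run, $\{x_n\}$ is bounded, $\|x_{n+1}-u_n\|\to0$, and*

$$\Phi(w_n)=O(t_n^{-\theta}),\qquad\|v_n\|^p=O(t_n^{1-\theta}),\qquad t_n^\theta K(t_n,u_n)=O(1).$$

*Every weak cluster point of $\{x_n\}$ lies in $Z_\theta^+$.*

*Proof* Lemma 3.2 and Lemma 3.3 with $\Gamma_*=0$ show that $\Gamma_n=1+H(u_n)+t_n^\theta\Phi(w_n)$ is bounded. So $\{u_n\}$ is bounded and $\Phi(w_n)=O(t_n^{-\theta})$. By (3.4), $\|x_{n+1}-u_n\|\to0$.

For $z=(x^*,y^*)\in\Omega$, (3.5) gives $\tau\|v_n-y^*\|^p=O(S_n)=O(t_n^{1-\theta})$. The remaining assertions follow from $K(t_n,u_n)\le\Phi(w_n)+\|v_n\|^p/t_n$. □

We can now state the main result. Part (ii) is analogous to the equivalence between Mosco convergence of sets and pointwise convergence of projections (Tsukada 1984).

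**Theorem 3.5** *Let $E_1,E_2,E_3$ be $p$-uniformly convex and uniformly smooth, let problem (1.1) be solvable, and let $0<\theta<1$.*

(i) *A $\theta$-admissible run with anchor $u$ satisfies $x_n\to u$ if and only if $u\in Z_\theta^-$.*

(ii) *For a nonempty closed convex set $Z\subset E_1$, the following are equivalent:*

- (a) $Z_\theta^-=Z_\theta^+=Z$;
- (b) *for every anchor $u$, every $\theta$-admissible run satisfies $x_n\to\Pi_Zu$;*
- (c) *for every anchor $u$, some $\theta$-admissible run satisfies $x_n\to\Pi_Zu$.*

(iii) *If a $\theta$-admissible run satisfies $x_n\to c\notin\Omega_1$, then $\|y_n\|\to\infty$.*

*Proof* **Step 1.** We show that $x_n\to c$ whenever

$$c\in Z_\theta^-\quad\text{and}\quad\langle x-c,Ju-Jc\rangle\le0\ \text{ for all }x\in Z_\theta^+.\tag{3.11}$$

Put $\Gamma_*=1+H(c)$. By (2.1),

$$\Gamma_n-\Gamma_*\ge H(u_n)-H(c)=\Delta(u_n,c)+\langle u_n-c,Jc-Ju\rangle.\tag{3.12}$$

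By Theorem 3.4, $\{u_n\}$ is bounded and its weak cluster points lie in $Z_\theta^+$. Hence the last term of (3.12) has nonnegative lower limit, and the negative part of $\Gamma_n-\Gamma_*$ tends to zero.

Choose $c^t\to c$ with $t^\theta K(t,c^t)\to0$, and apply (3.6) with $x=c^{t_n}$. Since $t_n/S_n\le2t_n^\theta$ for large $n$, we obtain

$$\limsup_{n\to\infty}\frac1{S_n}\sum_{k\le n}\alpha_k(\Gamma_k-\Gamma_*)\le0.$$

The negative parts tend to zero, so $S_n^{-1}\sum_{k\le n}\alpha_k|\Gamma_k-\Gamma_*|\to0$. Lemma 3.3 gives $\limsup\Gamma_n\le\Gamma_*/(1-2\varepsilon)$ for every small $\varepsilon$. Thus $\Gamma_n\to\Gamma_*$, and (3.12) forces $\Delta(u_n,c)\to0$. Therefore $u_n\to c$ and $x_n\to c$.

Taking $c=u$ proves the "if" part of (i). Taking $c=\Pi_Zu$ and using (2.3) proves (a)⇒(b). The implication (b)⇒(c) follows from Lemma 3.1.

**Step 2.** Suppose that $x_n\to u$, so that $u_n\to u$. Take $z^*=(x^*,y^*)\in\Omega$ in (3.5):

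$$\Delta(z^*,z_{n+1})+\sum_{k\le n}\gamma_k\Phi(w_k)\le\Delta(z^*,z_1)+\sum_{k\le n}\alpha_k\big[H(x^*)-H(u_k)-\Delta(x^*,u_k)\big]+R_n.$$

The bracket tends to zero, so the right side is $o(S_n)$. Hence

$$\|v_n\|^p=o(t_n^{1-\theta}),\qquad\sum_{k\le n}\gamma_k\Phi(w_k)=o(t_n^{1-\theta}).$$

For large $t$, the steps $\gamma_k$ with $t\le t_k\le2t$ have sum at least $t-1$. Let $k(t)$ minimize $\Phi(w_k)$ among these indices. Then $\Phi(w_{k(t)})=o(t^{-\theta})$ and $\|v_{k(t)}\|^p/t=o(t^{-\theta})$. The points $x^t=u_{k(t)}$ show that $u\in Z_\theta^-$. This completes (i).

**Step 3.** Assume (c). Part (i) gives $Z\subset Z_\theta^-$, so it remains to prove $Z_\theta^+\subset Z$. Let $x^j\rightharpoonup x$ and $s_j\to\infty$, with $s_j^\theta K(s_j,x^j)\le C$ for all $j$.

Put $c=\Pi_Zx$. For $\mu>0$ choose the anchor

$$u=J^{-1}\big(Jc+\mu(Jx-Jc)\big).$$

By (2.3), $\Pi_Zu=c$, so there is an admissible run with $u_k\to c$. For large $j$ choose $n_j$ with $s_j\le t_{n_j}\le2s_j$. By Lemma 2.3 and (3.2), $t_{n_j}K(t_{n_j},x^j)/S_{n_j}\le4C$. Now (3.6) and (2.1) yield

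$$\frac1{S_{n_j}}\sum_{k\le n_j}\alpha_k\langle x^j-u_k,Ju-Ju_k\rangle\le4C+o(1).$$

Since $u_k\to c$, $Ju_k\to Jc$ and $x^j\rightharpoonup x$, the left side tends to

$$\langle x-c,Ju-Jc\rangle=\mu\langle x-c,Jx-Jc\rangle\ge\mu\tau\|x-c\|^p.$$

The constant $C$ does not depend on $\mu$. Letting $\mu\to\infty$ gives $x=c\in Z$, and (a) follows.

**Step 4.** Suppose that $x_n\to c$ and that $\|y_n\|$ does not tend to infinity. Then a subsequence of $\{w_n\}$ converges weakly to some $(c,y)$. Since $\Phi(w_n)\to0$, we have $\Phi(c,y)=0$, so $c\in\Omega_1$. This proves (iii). □

Failure to find a solution is not visible in the usual stopping tests. In every admissible run $\|Ax_n-By_n\|\to0$ by Theorem 3.4. Also $\|z_{n+1}-z_n\|\to0$, by (3.4) and by (3.7) with $z=w_{n-1}$.

The following consequence gives two situations in which one anchor is enough.

**Corollary 3.6** *Suppose that $g(y)+\|By\|\to\infty$ as $\|y\|\to\infty$, or that $g=i_Q$ and $B(Q)$ is closed. Then $\Omega_1$ is closed, and $x_n\to\Pi_{\Omega_1}u$ for every $u$, every $\theta\in(0,1)$ and every $\theta$-admissible run.*

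*Proof* If $x\in Z_\theta^+$, there are $x^j\rightharpoonup x$ and $y^j$ with $\Phi(x^j,y^j)\to0$. Thus $f(x)=0$, $g(y^j)\to0$ and $By^j\rightharpoonup Ax$. In the first case $\{y^j\}$ has a weak cluster point $y$, and $(x,y)\in\Omega$. In the second case $Ax\in B(Q)$, because $B(Q)$ is weakly closed. So $Z_\theta^+\subset\Omega_1$, and Lemma 2.3 and Theorem 3.5 apply. □

Without such assumptions, the dependence of the limit on $\theta$ can be prescribed.

**Theorem 3.7** *Let $E_1$ be separable. Let $D_\theta$, $0<\theta\le1$, be nonempty closed convex subsets of $E_1$ with $D_\theta=\bigcap_{0<s<\theta}D_s$ for every $\theta$. Then there are $L_p$-spaces $E_2,E_3$, operators $A,B$ and a closed convex set $Q\subset E_2$ such that problem (1.1) with $f=0$ and $g=i_Q$ has the following properties:*

(i) $\Omega_1=D_1$;

(ii) *for every $\theta\in(0,1)$ and every anchor $u$, every $\theta$-admissible run satisfies $x_n\to\Pi_{D_\theta}u$.*

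*Proof* By separability, each $D_s$ is a countable intersection of sets $\{x:\langle x,\xi\rangle\le b\}$ with $\|\xi\|\le1$. Enumerate these constraints, over all rational $s\in(0,1)$, as $(s_j,\xi_j,b_j)_{j\ge1}$. Then

$$D_\theta=\{x:\langle x,\xi_j\rangle\le b_j\text{ whenever }s_j<\theta\},\qquad0<\theta\le1.$$

Let $B_0$ be multiplication by $\omega^{1/p}$ on $L_p(0,1)$, where $\omega$ is the variable. For $0<s<1$ define $\varphi_s\ge0$ by

$$\varphi_s(\omega)^p=\frac{\omega^{s-1}}{\log^2(e/\omega)}.$$

Then $\|\varphi_s\|\le1$. Put $k_s(t)=k(t,\varphi_s)$, computed for $B_0$. By Lemma 2.4, $k_s(t)$ is nonincreasing in $s$, and

$$t^sk_s(t)=\int_0^t\frac{\lambda^{s-1}\chi(\lambda)}{\log^2(et/\lambda)}\,d\lambda.$$

The integral tends to zero by dominated convergence. For large $t$, its part over $(1/2,1)$ is at least a positive multiple of $\log^{-2}t$. Therefore

$$t^\theta k_\theta(t)\to0,\qquad t^\theta k_s(t)\to\infty\quad\text{for }s<\theta.\tag{3.13}$$

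Take $E_3=\ell_p(L_p(0,1))$ and $E_2=\ell_p(\mathbb R\oplus_pL_p(0,1))$. Write $y=(a_j,\psi_j)_j$ and define

$$Ax=\big(2^{-j}\langle x,\xi_j\rangle\varphi_{s_j}\big)_j,\qquad By=\big(a_j\varphi_{s_j}+B_0\psi_j\big)_j,\qquad Q=\{y:a_j\le2^{-j}b_j\text{ for all }j\}.$$

Both operators are bounded. If $x\in D_1$, the choice $a_j=2^{-j}\langle x,\xi_j\rangle$, $\psi_j=0$ solves (1.1). Thus $D_1\subset\Omega_1$, and the problem is solvable.

Fix $\bar x\in D_1$ and $\theta\in(0,1)$. For $x\in D_\theta$, choose $a_j=2^{-j}\langle x,\xi_j\rangle$ if $s_j<\theta$, and $a_j=2^{-j}\langle\bar x,\xi_j\rangle$ otherwise. Choose each $\psi_j$ optimally. The total cost is finite, so this defines a point of $Q$, and

$$K(t,x)\le\|x-\bar x\|^pk_\theta(t)+\frac{\|x\|^p+\|\bar x\|^p}t=o(t^{-\theta}).$$

Hence $D_\theta\subset Z_\theta^-$.

If $x\notin D_\theta$, choose $j$ with $s_j<\theta$ and $\langle x,\xi_j\rangle>b_j$. Keeping only the $j$th block gives, for every $x'$,

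$$K(t,x')\ge2^{-jp}\big(\langle x',\xi_j\rangle-b_j\big)_+^p\,k_{s_j}(t).$$

By (3.13), $x\notin Z_\theta^+$. So $Z_\theta^-=Z_\theta^+=D_\theta$, and Theorem 3.5 gives (ii). Finally, $\Omega_1\subset\bigcap_{\theta<1}Z_\theta^-=D_1$, which gives (i). □

With $E_1=\mathbb R$, $D_\theta=[\theta,\infty)$ and $u=0$, we obtain the example announced in the introduction. Here $\Omega_1=[1,\infty)$, but $x_n\to\theta$ for every $\theta\in(0,1)$.

## 4 Applications

### 4.1 Linear split equality problems and interpolation spaces

Let $f=g=0$. Then $\Omega_1=\{x:Ax\in B(E_2)\}$ and $K(t,x)=k(t,Ax)$. Give $B(E_2)$ the quotient norm. The Peetre functional of the pair $(E_3,B(E_2))$ is

$$\mathsf K(\varepsilon,\varphi)=\inf_y\{\|\varphi-By\|+\varepsilon\|y\|\},$$

and the continuous interpolation space of order $\theta$ is

$$X_\theta=\{\varphi\in E_3:\mathsf K(\varepsilon,\varphi)=o(\varepsilon^\theta)\text{ as }\varepsilon\to0\}$$

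(see Bergh and Löfström 1976). Up to constants depending only on $p$, the quantity $k(t,\varphi)$ equals $\mathsf K(t^{-1/p},\varphi)^p$. Hence $\varphi\in X_\theta$ exactly when $t^\theta k(t,\varphi)\to0$.

**Theorem 4.1** *Let $f=g=0$ and $0<\theta<1$, and consider $\theta$-admissible runs.*

(i) *If $Au\in X_\theta$, then $x_n\to u$, whether or not $Au=By$ is solvable.*

(ii) *Let $E_1=\mathbb R$ and $Ax=x\varphi$. For $u\ne0$, we have $x_n\to u$ if and only if $\varphi\in X_\theta$. We have $x_n\to0$ for every anchor if and only if $\varepsilon^{-\theta}\mathsf K(\varepsilon,\varphi)\to\infty$ as $\varepsilon\to0$.*

*Proof* In (i), $u\in Z_\theta^-$. In (ii), $K(t,x)=|x|^pk(t,\varphi)$. So a nonzero point lies in $Z_\theta^-$ exactly when $t^\theta k(t,\varphi)\to0$, and $Z_\theta^+=\{0\}$ exactly when $t^\theta k(t,\varphi)\to\infty$. Apply Theorem 3.5. □

If $B$ has closed range, Corollary 3.6 shows that one anchor suffices for every $A$. Otherwise no prescribed Halpern weights can achieve this, including $\alpha_n=1/(n+1)$.

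**Theorem 4.2** *Let $f=g=0$, and suppose that the range of $B$ is not closed. Let $\{\alpha_n\}\subset(0,1)$ be any given sequence with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then there is $A\colon\mathbb R\to E_3$ with $\Omega_1=\{0\}$ such that, for every anchor $u$, every run of (3.1) with these weights that satisfies (C1) has $\liminf|x_n-u|=0$.*

*Proof* Each $N_n(\varphi)=\inf_y(n\|\varphi-By\|^p+\|y\|^p)^{1/p}$ is an equivalent norm on $E_3$. Hence

$$X=\{\varphi\in E_3:S_n^{-1/p}N_n(\varphi)\to0\},\qquad\|\varphi\|_X=\sup_nS_n^{-1/p}N_n(\varphi),$$

is a Banach space. Since $N_n(By)\le\|y\|$, the operator $B$ maps $E_2$ boundedly into $X$.

The range of $B$ is not closed in $E_3$, so there are $y^j$ with $\operatorname{dist}(y^j,\ker B)=1$, $\|y^j\|\le2$ and $By^j\to0$ in $E_3$. Then

$$\|By^j\|_X\le\sup_nS_n^{-1/p}\min\{n^{1/p}\|By^j\|,2\}\to0.$$

By the open mapping theorem, $B\colon E_2\to X$ is not onto. Choose $\varphi\in X\setminus B(E_2)$ and put $Ax=x\varphi$. Then $\Omega_1=\{0\}$.

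Since $t_n/p\le n$, we have $t_nK(t_n,u)\le|u|^pN_n(\varphi)^p=o(S_n)$. Inequality (3.6) with $x=u$ gives $S_n^{-1}\sum_{k\le n}\alpha_kH(u_k)\to0$. Thus $u_k\to u$ along a subsequence, and $x_{k+1}\to u$ along the same subsequence. □

### 4.2 Dirichlet boundary conditions

Let $U\subset\mathbb R^d$ be a bounded Lipschitz domain. Take

$$E_1=W^{1,p}(U),\qquad E_2=W_0^{1,p}(U),\qquad E_3=L_p(U),$$

with the Sobolev norm $(\|x\|_{L_p}^p+\sum_i\|\partial_ix\|_{L_p}^p)^{1/p}$. Let $A,B$ be the inclusions and let $f=g=0$. Then $\Omega_1=W_0^{1,p}(U)$, so the equality $Ax=By$ imposes the Dirichlet condition on $x$. The threshold below is the classical one for traces in fractional Sobolev spaces (for $p=2$, see Lions and Magenes 1972).

**Theorem 4.3** *For this problem, every anchor $u\in W^{1,p}(U)$ and every $\theta$-admissible run,*

$$x_n\to\begin{cases}u,&0<\theta<1/p,\\ \Pi_{W_0^{1,p}(U)}u,&1/p<\theta<1,\end{cases}$$

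*strongly in $W^{1,p}(U)$. For $\theta=1/p$, there is no closed convex set $Z$ such that $x_n\to\Pi_Zu$ for all $u$.*

*Proof* Let $x$ be the restriction to $U$ of a smooth function on $\mathbb R^d$. Put $y=x\min\{1,\operatorname{dist}(\cdot,\partial U)/\varepsilon\}\in E_2$. The boundary strip of width $\varepsilon$ has measure $O(\varepsilon)$, so $\|x-y\|_{L_p}^p=O(\varepsilon)$ and $\|y\|_{E_2}^p=O(\varepsilon^{1-p})$. Taking $\varepsilon=t^{-1/p}$ gives

$$K(t,x)=O(t^{-1/p}).\tag{4.1}$$

Such functions are dense in $E_1$, and $Z_\theta^-$ is closed. Hence $Z_\theta^-=Z_\theta^+=E_1$ for $\theta<1/p$.

We next use the trace inequality

$$\|\psi\|_{L_p(\partial U)}^p\le C\|\psi\|_{L_p(U)}^{p-1}\|\psi\|_{W^{1,p}(U)}$$

(Brenner and Scott 2008, Theorem 1.6.6). Let $x^j\rightharpoonup x$ and $s_j\to\infty$, with $s_j^\theta K(s_j,x^j)<\kappa_j$ for a bounded sequence $\{\kappa_j\}$. There are $y^j\in E_2$ with

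$$\|x^j-y^j\|_{L_p}^p\le p\kappa_js_j^{-\theta},\qquad\|y^j\|_{E_2}^p\le\kappa_js_j^{1-\theta}.$$

Apply the trace inequality to $x^j-y^j$. Since $y^j$ has zero trace and $\{x^j\}$ is bounded,

$$\|x^j\|_{L_p(\partial U)}^p=O\big(\kappa_j^{1/q}s_j^{1/p-\theta}\big).\tag{4.2}$$

If $\theta>1/p$, it follows that $x$ has zero trace, so $Z_\theta^-=Z_\theta^+=W_0^{1,p}(U)$.

If $\theta=1/p$, then (4.2) with $\kappa_j\to0$ gives $Z_\theta^-=W_0^{1,p}(U)$, while (4.1) shows that $Z_\theta^+$ contains the constants. All three assertions now follow from Theorem 3.5(ii). □

We do not determine whether $\{x_n\}$ converges for general anchors at the threshold $\theta=1/p$.

## 5 Examples

The two examples below are computed analytically. The first shows that the limit can depend on $\theta$ in finite dimensions. The second shows that $\{x_n\}$ can diverge for every $\theta$.

**Example 5.1** Let $p=2$, $E_1=E_3=\mathbb R$, $E_2=\mathbb R^2$, $f=0$, $Ax=x$ and $B(a,b)=a$. Let $g(a,b)=a^2/b$ for $b>0$, $g(0,0)=0$, and $g=+\infty$ elsewhere. This function is convex and lower semicontinuous, and $\Omega_1=\{0\}$. With $C=3\cdot2^{-2/3}$,

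$$\inf_{b>0}\Big\{\frac{a^2}b+\frac{b^2}t\Big\}=C|a|^{4/3}t^{-1/3}.$$

Take $a=x$ for an upper bound, and separate the cases $|a|\le|x|/2$ and $|a|>|x|/2$ for a lower bound. This gives

$$\min\Big\{\frac{x^2}8,\ C\Big|\frac x2\Big|^{4/3}t^{-1/3}\Big\}\le K(t,x)\le C|x|^{4/3}t^{-1/3}+\frac{x^2}t.$$

By Theorem 3.5, every $\theta$-admissible run satisfies $x_n\to0$ if $\theta>1/3$, and $x_n\to u$ if $\theta<1/3$.

**Example 5.2** Let $E_1=\mathbb R$, $E_2=E_3=\ell_p$ and $f=g=0$. Put $\omega_i=\exp(-(i!)^2)$ and $m_i=\omega_i^{1/i}$. Let $B=\operatorname{diag}(\omega_i^{1/p})$ and $Ax=x\varphi$, where $\varphi=(m_i^{1/p})_i$. By Lemma 2.4, $k(t,\varphi)$ is comparable to

$$\sum_im_i\min\Big\{1,\frac1{t\omega_i}\Big\}.$$

At $t=1/\omega_i$ this sum is at least $t^{-1/i}$. At $t=1/m_{i+1}=\omega_i^{-(i+1)}$ it is at most $1/(t\omega_i)+2/t\le3t^{-1+1/(i+1)}$.

Fix any $\theta\in(0,1)$ and any $\theta$-admissible run. By Lemma 2.3 and $t_{n+1}-t_n\le1$, the numbers $t_n^\theta k(t_n,\varphi)$ tend to $\infty$ along one subsequence and to $0$ along another. Along the first, Theorem 3.4 gives $u_n\to0$. Along the second, (3.6) with $x=u$ shows that the weighted averages of $H(u_k)$ tend to zero, so $\liminf H(u_k)=0$. Thus both $0$ and $u$ are cluster points of $\{x_n\}$. For $u\ne0$, the anchored variable therefore diverges for every $\theta\in(0,1)$.
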